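# Minimax Rates for Time-Dynamic Mode Tracking: When Motion Makes a Mode Easier to Locate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rate for tracking, uniformly in time, the nondegenerate mode of a $p$-variate density that evolves while it is sampled independently at $n$ time points. The density has Hölder smoothness $\beta\ge2$ in space and $\gamma\ge2$ in time, and the modal path has smoothness $\alpha>1$. We obtain the rate as a function of the speed of the mode. Motion improves its exponent exactly when $\min(\alpha+1,\gamma)>\beta$. For speeds bounded away from zero, and as $\alpha$ and $\gamma$ grow, the rate approaches that of a stationary problem in dimension $p-1$ if $p\ge2$, and $n^{-1/2}$ if $p=1$. For such speeds and large $\alpha$ and $\gamma$, the evolving sample locates the current mode polynomially more accurately, in the minimax sense, than $n$ observations from the current density itself. The rate is attained in real time by gradient ascent over polynomial paths. Given $\alpha$ and upper bounds on the other constants of the class, the algorithm adapts to $\beta$, $\gamma$ and the current speed without loss in rate.

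**Key words and phrases:** Adaptive estimation, Anisotropic smoothness, Boundary kernel, Distribution drift, Minimax lower bound, Modal regression.

## 1 Introduction

The accuracy with which a fixed mode can be estimated is well understood. For a nondegenerate mode of a $p$-variate density with smoothness $\beta\ge2$, the minimax rate is $n^{-(\beta-1)/(2\beta+p)}$ (Tsybakov 1990; see also Romano 1988; Klemelä 2005; Arias-Castro et al. 2022). Less is known when the density changes during sampling. Hall, Müller and Wu (2006) proposed to follow the mode by maximizing a kernel estimate that is one-sided in time. For densities with three bounded derivatives they obtained the uniform rate $(n^{-1}\log n)^{2/(p+7)}$, to be compared with $n^{-2/(p+6)}$ for a stationary sample.

In that work, change over time is a cost, because it limits the amount of usable history. The same holds for the minimax theory of density estimation under drift (Mazzetto and Upfal 2023), and for the rates established in nonparametric modal regression, where a covariate plays the part of time (Chen et al. 2016; Yao and Xiang 2016). These results suggest that the stationary rate is the most that a tracker can hope for.

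We show that this is false, and we find the optimal rate at each speed. Spatial smoothness, temporal smoothness and smoothness of the modal path are treated as separate parameters. This suits processes in which a smoothly moving center acts on an irregular medium, such as a population that disperses through heterogeneous terrain.

Informally, motion helps in two ways. First, a displacement of the modal path requires a disturbance of the density at each place that the mode visits. If the density is smooth in time, the disturbance persists after the mode has passed. A moving mode thus leaves a wake in which evidence continues to accumulate. Second, along any path $x_t$,

$$\dot x_t\cdot\nabla f(x_t,t)=\frac{d}{dt}f(x_t,t)-\partial_tf(x_t,t). \tag{1}$$

After integration against a smooth weight, the right side involves no spatial derivative. For $p=1$, the condition that the gradient vanishes can therefore be checked through temporal derivatives, provided that the path moves.

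Our algorithm uses several known devices. Local polynomial fitting of a modal curve appears in Yao and Xiang (2016). Variance reduction by integrating a nonparametric estimate is familiar from partial means (Newey 1994). Chen and Gao (2026) give minimax rates for integrals over submanifolds under isotropic smoothness, where the rate depends on the dimension of the submanifold. In our anisotropic setting its inclination matters as well. Integration by parts underlies average derivative estimation (Powell et al. 1989), and our selection rules follow Lepski (1990) and Goldenshluger and Lepski (2011). To our knowledge, the speed-dependent minimax rate and the advantage of an evolving sample over a stationary one are new.

Section 2 sets out the model and the rate, and section 3 states the main results. The tracking algorithm and its bandwidth selector are given in section 4. Section 5 treats two examples. All proofs are in the appendix.

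## 2 Time-Dynamic Densities and Speed-Dependent Rates

We observe independent vectors $X_1,\ldots,X_n\in\mathbb R^p$, where $X_i$ has density $f(\cdot,t_i)$ and $t_i=i/n$. The mode $\theta_t$ of $f(\cdot,t)$ is to be estimated on $\mathcal I=[t_*,1]$, for a fixed $t_*\in(0,1)$. We write $\nabla$ for the spatial gradient, $|\cdot|$ for the Euclidean norm and $e_1,\ldots,e_p$ for the coordinate vectors.

For $s>0$, the Hölder norm $\|g\|_s$ is the least number that bounds all partial derivatives of $g$ of orders $0,\ldots,\lceil s\rceil-1$, and also the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of highest order. Let $\alpha>1$, $\beta\ge2$, $\gamma\ge2$, $L\ge1$ and $\rho=1/L$. The class $\mathcal F=\mathcal F(\alpha,\beta,\gamma,L)$ is defined by the following assumptions.

(A1) $\|f(\cdot,t)\|_\beta\le L$ for all $t\in[0,1]$.

(A2) $\|f(x,\cdot)\|_\gamma\le L$ for all $x\in\mathbb R^p$.

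(A3) The path $t\mapsto\theta_t$ satisfies $\|\theta\|_\alpha\le L$.

(A4) For all $x$ and $t$, $\ f(\theta_t,t)-f(x,t)\ge\rho\min(|x-\theta_t|,\rho)^2$. If $|x-\theta_t|\le\rho$, then also $(x-\theta_t)\cdot\nabla f(x,t)\le-\rho|x-\theta_t|^2$.

Assumption (A4) says that the global mode is nondegenerate and well separated. Lower peaks are permitted. For $0\le v\le1$, let $\mathcal F_v$ consist of those $f\in\mathcal F$ for which $|\dot\theta_t|\ge v$ for all $t$.

The rate comes from balancing three biases against a variance. Given a target accuracy $\epsilon\in(0,1]$, we shall fit paths over a time window of length $\ell=\epsilon^{1/\alpha}$. For a speed $v$ and a pair $b=(h,\lambda)$ of spatial and temporal bandwidths, put

$$w=\begin{cases}h,&p\ge2,\\ \max\{h,\ v\min(\ell,\lambda)\},&p=1,\end{cases}\qquad D(b)=w^{p+1}(w\ell+w\lambda+v\ell\lambda). \tag{2}$$

The biases will be of order at most $\ell^\alpha$, $h^{\beta-1}$ and $\lambda^\gamma/w$, and the variance of order at most $1/\{nD(b)\}$. The term $v\ell\lambda$ represents the wake, and the larger value of $w$ for $p=1$ comes from (1).

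The *balanced* bandwidths make each bias equal to $\epsilon$:

$$h=\epsilon^{1/(\beta-1)},\qquad \lambda^\gamma=\epsilon w. \tag{3}$$

They are unique, since $\lambda^\gamma/w$ increases strictly with $\lambda$. For $p=1$, solving (3) gives

$$w=\max\big[h,\ v\min\{\ell,(v\epsilon)^{1/(\gamma-1)}\}\big]. \tag{4}$$

Let $I(\epsilon,v)=\epsilon^2D(b)$ for the balanced pair $b$. This is continuous and strictly increasing in $\epsilon$. We define the rate $r_n(v)$ by

$$I\{r_n(v),v\}=n^{-1}\log n, \tag{5}$$

and set $r_n(v)=r_n(1)$ for $v>1$.

## 3 Time-Dynamic Mode Estimation

Let $\hat\theta_t$ be the estimator of section 4.3. It uses only observations with $t_i\le t$. Its inputs are $\alpha$, $L$ and an integer $R\ge2$, the order of the kernels. It is not given $\beta$, $\gamma$ or the speed.

**Theorem 1.** *Fix $p$, $\alpha>1$, $L\ge1$ and $R$. The tuning constants of $\hat\theta_t$ can be chosen so that, for some $C$ and $n_0$, all $n\ge n_0$, all $\beta,\gamma\in[2,R]$ and all $f\in\mathcal F(\alpha,\beta,\gamma,L)$,*

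$$\Pr\big\{|\hat\theta_t-\theta_t|\le C\,r_n(|\dot\theta_t|)\ \text{ for all }t\in\mathcal I\big\}\ge1-n^{-2}.$$

The bound follows the instantaneous speed, so the mode may accelerate, stop or reverse. The next result shows that the rate cannot be improved, even retrospectively.

**Theorem 2.** *Fix $p$, $\alpha>1$ and $\beta,\gamma\ge2$. There are $L_0$, $c>0$ and $n_0$ such that, for $L\ge L_0$, $n\ge n_0$, $v\in[0,1]$ and every estimator $\check\theta$ based on the entire sample,*

$$\sup_{f\in\mathcal F_v}\Pr\Big\{\sup_{t\in\mathcal I}|\check\theta_t-\theta_t|\ge c\,r_n(v)\Big\}\ge\frac12 .$$

Thus $r_n(v)$ is the minimax rate over $\mathcal F_v$ for $L\ge L_0$, including when $v$ tends to zero with $n$.

For fixed $v$ the exponents can be read from (2)–(5). We have $r_n(0)\asymp(n^{-1}\log n)^{1/\kappa_0}$, where

$$\kappa_0=2+\frac{p+2}{\beta-1}+\min\Big\{\frac1\alpha,\frac{\beta}{\gamma(\beta-1)}\Big\}.$$

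For fixed $v>0$ we have $r_n(v)\asymp(n^{-1}\log n)^{1/\kappa_1}$. Put $s=\min(\alpha+1,\gamma)$. If $s\le\beta$, then $\kappa_1=\kappa_0$. If $s>\beta$, then $\kappa_1<\kappa_0$, and

$$\kappa_1=\begin{cases}2+\dfrac{p+1}{\beta-1}+\dfrac1\alpha+\dfrac{\beta}{\gamma(\beta-1)},&p\ge2,\\[2ex] 2+\dfrac3{s-1}+\min\Big\{\dfrac1\alpha,\dfrac{s}{\gamma(s-1)}\Big\},&p=1.\end{cases} \tag{6}$$

The setting of Hall et al. (2006) corresponds to $(\alpha,\beta,\gamma)=(2,3,3)$ and lies on the boundary $s=\beta$. Their rate, including its logarithm, is minimax for this class at every speed.

Beyond that boundary, the spatial smoothness drops out of the rate when $p=1$, and $1/\kappa_1\to1/2$ as $\alpha,\gamma\to\infty$. When $p\ge2$, the limit is $(\beta-1)/(2\beta+p-1)$, the stationary exponent in one dimension fewer. In this case tracking has a better exponent than stationary estimation exactly when $(\beta-1)/\alpha+\beta/\gamma<1$.

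Membership of $\mathcal F_v$ also restricts the individual densities $f(\cdot,t)$, and one might suspect that this explains the whole gain. To test that explanation, we freeze the process at time 1 and spend all $n$ observations on the target density. Define

$$\kappa_*=2+\frac3\beta\quad(p=1),\qquad\kappa_*=2+\frac{p+1}{\beta-1}+\frac1\beta\quad(p\ge2).$$

**Theorem 3.** *Fix $p$, $\alpha>1$ and $\beta,\gamma\ge2$. There is $c>0$ such that, for all sufficiently large $L$ and $n$, and every estimator $\check\theta$ based on $n$ independent observations from $f(\cdot,1)$,*

$$\sup_{f\in\mathcal F_1}\Pr\big\{|\check\theta-\theta_1|\ge c\,n^{-1/\kappa_*}\big\}\ge\frac14 .$$

By (6), $\kappa_1<\kappa_*$ whenever $\alpha$ and $\gamma$ are large enough in terms of $\beta$. Then, for the same target and over the same class, the evolving sample is polynomially more accurate than the frozen one. This occurs in every dimension. Table 1 lists some values.

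Table 1: Rate exponents for $\beta=2$; larger is faster. The column "Frozen" is the ceiling $1/\kappa_*$ imposed by Theorem 3.

| $p$ | $\alpha=\gamma$ | Unrestricted speed, $1/\kappa_0$ | Stationary | Frozen | Moving, $1/\kappa_1$ |
|---|---|---|---|---|---|
| 1 | 4 | 0.190 | 0.200 | 0.286 | 0.308 |
| 1 | 8 | 0.195 | 0.200 | 0.286 | 0.392 |
| 1 | limit | 0.200 | 0.200 | 0.286 | 0.500 |
| 2 | 4 | 0.160 | 0.167 | 0.182 | 0.174 |
| 2 | 8 | 0.163 | 0.167 | 0.182 | 0.186 |
| 2 | limit | 0.167 | 0.167 | 0.182 | 0.200 |

## 4 Time-Dynamic Mode Tracking along Paths

### 4.1 Gradient Scores for Paths

Let $K_{\rm S}$ and $K_{\rm T}$ be infinitely differentiable kernels, supported in the unit ball of $\mathbb R^p$ and in $[0,1]$ respectively. Each integrates to one and has vanishing moments of orders $1,\ldots,R$. For $b=(h,\lambda)$, define

$$K_b(x,s)=h^{-p}\lambda^{-1}K_{\rm S}(x/h)K_{\rm T}(s/\lambda),\qquad\hat f_b(x,s)=\frac1n\sum_{i=1}^nK_b(x-X_i,s-t_i).$$

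This is a one-sided product kernel estimate of the kind used by Hall et al. (2006). Let $\hat f_{b,b'}=\hat f_{b',b}$ be the same estimate with kernel $K_b*K_{b'}$.

The mean shift algorithm (Fukunaga and Hostetler 1975) moves a point uphill on a density estimate. We move a whole path uphill. Put $k=\lceil\alpha\rceil-1$, and let $\mathcal P$ be the space of $\mathbb R^p$-valued polynomials of degree at most $k$ on $[-1,0]$. For current time $t$, the value $P(z)$ represents a position at time $t+\ell z$.

Divide $[-1,0]$ into $N=3k$ closed intervals of equal length. For each such interval $J$, fix a smooth probability density $\phi_J$ supported in $J$. A *configuration* $(\epsilon,u,e,J)$ consists of:

- an accuracy $\epsilon\in\mathcal E$, where $\mathcal E$ is the set of powers of 2 in $[n^{-1/2},n^{-1/(p+6)}]$;
- a trial speed $u$, which is zero or a power of 2 in $[n^{-1},1]$;
- a direction $e\in\{\pm e_1,\ldots,\pm e_p\}$;
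- one of the intervals $J$.

Given a configuration, let $\ell=\epsilon^{1/\alpha}$ and $\langle P,Q\rangle=\int\phi_J\,P\cdot Q$, with associated norm $\|\cdot\|$. For a function $F(x,s)$, the *score* $S(F,P)\in\mathcal P$ is defined by

$$\langle S(F,P),Q\rangle=\int\phi_J(z)\,Q(z)\cdot\nabla F\{P(z),t+\ell z\}\,dz\qquad\text{for all }Q\in\mathcal P. \tag{7}$$

It is the gradient, with respect to $P$, of the average height of $F$ along the path.

When $u>0$ we restrict attention to paths that satisfy

$$e\cdot P'(z)\ge u\ell,\qquad|e\cdot P''(z)|\le N^2\,e\cdot P'(z),\qquad z\in J. \tag{8}$$

When $u=0$, condition (8) is understood to be void. These constraints are convex. Our bound on the error of an estimated score depends on the speed of the trial path, which is known, and this is what permits adaptation to the speed of the true path.

### 4.2 Automatic Bandwidth Selection

For a given configuration, compute $w$ and $D(b)$ from (2) with $v=u$. Let $\mathcal B$ be the set of pairs $b$ of powers of 2 in $[\epsilon,1/\log n]$ such that

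$$\epsilon^2D(b)\ge n^{-1}\log n. \tag{9}$$

These are the bandwidths whose stochastic error is small enough. Configurations for which $\mathcal B$ is empty are discarded. To find a pair whose bias is also small, define

$$\Gamma(b,P)=\max_{b'\in\mathcal B}\|S(\hat f_{b,b'}-\hat f_{b'},P)\|,\qquad\hat b=\arg\min_{b\in\mathcal B}\Gamma(b,P),\qquad\hat S(P)=S(\hat f_{\hat b},P).$$

Here and below, ties are broken by a fixed ordering.

### 4.3 Implementation – The Tracking Algorithm

Fix a finite set $\mathcal G$ such that every point with $|x|\le L$ lies within distance $\rho^4/(64p)$ of $\mathcal G$. The tuning constants $a_0,\ldots,a_3$ are chosen in the proof of Theorem 1. At time $t$, proceed as follows.

(Step 1). Let $\tilde\theta_t$ maximize $\hat f_{b_0}(x,t)$ over $x\in\mathcal G$, where $b_0=(1/\log n,1/\log n)$.

(Step 2). For each configuration, let $\mathcal C$ be the set of $P\in\mathcal P$ that satisfy (8) and $|P(z)-\tilde\theta_t|\le\rho/2$ on $[-1,0]$. Let $\Pi$ be the projection onto $\mathcal C$ in the norm $\|\cdot\|$. Starting from $P_0(z)=\tilde\theta_t+u\ell ze$, perform $\lceil a_1\log n\rceil$ updates

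$$P_{j+1}=\Pi\{P_j+a_0\hat S(P_j)\}.$$

(Step 3). Accept the final path $P$ of a configuration if $\|\hat S(P)\|\le a_2\epsilon$.

(Step 4). For each $\epsilon\in\mathcal E$, take an accepted path $P$ whose configuration has the largest $u$, and set $\hat\theta_t(\epsilon)=P(0)$. If there is none, set $\hat\theta_t(\epsilon)=\tilde\theta_t$.

(Step 5). Let $\hat\epsilon$ be the smallest $\epsilon\in\mathcal E$ such that $|\hat\theta_t(\epsilon)-\hat\theta_t(\epsilon')|\le a_3\epsilon'$ for all larger $\epsilon'\in\mathcal E$. Report $\hat\theta_t=\hat\theta_t(\hat\epsilon)$.

For large $n$, each $\mathcal C$ is a compact convex set containing $P_0$. The grid $\mathcal G$ does not grow with $n$. One evaluation time requires $O(\log^7n)$ scores, each a single sum over past observations. The constants supplied by the proof are conservative, and we do not address their finite-sample calibration or adaptation to $\alpha$.

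## 5 Applications

### 5.1 Dispersal in a Heterogeneous Medium

Consider a population on the line that is attracted linearly to a center $\theta_t$ and disperses with unknown local diffusivity $1/A(x)$. If the two fluxes balance at each time, then $\partial_xf=(\theta_t-x)A(x)f$, so that

$$f(x,t)\propto\exp\Big\{\int_0^x(\theta_t-y)A(y)\,dy\Big\}. \tag{10}$$

Assume that $1/2\le A\le2$, that $A$ has Lipschitz constant at most 1, and that $\|\theta\|_\alpha$ is bounded for some $\alpha>2$. The mode is $\theta_t$, whatever the medium. The densities have Gaussian tails, and the differential equation gives (A4), as well as (A1) with $\beta=2$. They form an exponential family in $\theta_t$, whose derivatives in that parameter are bounded. Hence (A2) holds with $\gamma=\alpha$.

A center whose speed is bounded away from zero can therefore be tracked with

$$\kappa_1=2+\frac3{\alpha-1}+\frac1\alpha.$$

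The exponent $1/\kappa_1$ equals $4/13$ for $\alpha=4$ and tends to $1/2$. In contrast, a center that is known to be at rest cannot be estimated faster than $n^{-2/7}$ uniformly over the same media, because the two densities used to prove Theorem 3 have the form (10).

### 5.2 Modal Regression

Take $p=1$, read $t$ as a covariate, and suppose that the conditional mode is linear in $t$. The usual theory, with second-order kernels and three derivatives in the response, gives rates up to $n^{-2/7}$ (Kemp and Santos Silva 2012; Yao and Li 2014).

A linear path is Hölder smooth of every order. Under (A1) with $\beta=2$, (A2) and (A4), Theorem 1 therefore shows that a line with fixed nonzero slope can be estimated at rate

$$n^{-(\gamma-1)/(2\gamma+1)+\delta}\qquad\text{for any }\delta>0.$$

Smoothness in the covariate has replaced smoothness in the response. Note that (A2) concerns the conditional density at a fixed value of the response. In a pure location model with nonzero slope, the two kinds of smoothness coincide and there is no such gain.

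## Appendix: Proofs

We begin with Theorem 1. In its proof, $C$ and $c$ denote positive constants that depend only on $p,\alpha,L,R$, the kernels and the $\phi_J$. The sample size is large in terms of these quantities and $t_*$. In particular $\ell+2/\log n<t_*$, so all convolutions below involve only times in $(0,1]$. We use repeatedly that all norms on $\mathcal P$ are equivalent. By (A1) and (A2), $\nabla f$ is Lipschitz in $x$. Also $\nabla f$ and $\partial_tf$ are jointly continuous, being uniform limits of difference quotients.

**Lemma 1.** *The function $r_n$ is nonincreasing, and $n^{-1/2}\le r_n(v)\le(n^{-1}\log n)^{1/(p+5)}$. For $v\le1$ and $0<a\le1$ we have $r_n(av)\le a^{-7/2}r_n(v)$. If $v\le n^{-1/2}$, then $r_n(0)\le2^{1/2}r_n(v)$.*

*Proof.* For balanced bandwidths, $h,w,\ell,\lambda$ all lie in $[\epsilon,1]$. Hence $\epsilon^{p+5}\le I(\epsilon,v)\le3\epsilon^2$. Moreover $I(\epsilon,v)/\epsilon^2$ is nondecreasing in both arguments. This gives the first two claims. It also shows that $r_n(v')\le q^{-1/2}r_n(v)$ whenever $v'\le v$ and $I(\epsilon,v')\ge qI(\epsilon,v)$ at $\epsilon=r_n(v)$.

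By (3), (4) and $\gamma\ge2$, replacing $v$ by $av$ multiplies $w$ by at least $a^2$ and $\lambda$ by at least $a$. Both are unchanged if $p\ge2$. Hence $I(\epsilon,av)\ge a^7I(\epsilon,v)$. Finally, if $v\le\epsilon$, then $w=h$ and $v\ell\lambda\le w\ell$, so that $I(\epsilon,v)\le2I(\epsilon,0)$. ∎

**Lemma 2.** *Let $P$ satisfy (8), and let $F$ be continuously differentiable. With integrands evaluated at $(P(z),t+\ell z)$,*

$$\|S(F,P)\|\le C\int_J|\nabla F|\,dz. \tag{11}$$

*If $p=1$ and $u>0$, then also*

$$\|S(F,P)\|\le\frac Cu\int_J\big(\ell^{-1}|F|+|\partial_sF|\big)\,dz. \tag{12}$$

*Proof.* Take $\|Q\|\le1$ in (7), and put $g=\phi_JQ$. Then $|g|+|g'|\le C$, which gives (11). For $p=1$, the chain rule and integration by parts give

$$\int_Jg\,\partial_xF\,dz=-\int_J(g/P')'\,F\,dz-\ell\int_J(g/P')\,\partial_sF\,dz.$$

By (8), both $|g/P'|$ and $|(g/P')'|$ are at most $C/(u\ell)$. ∎

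For each configuration, let $\mathcal D$ be the nonrandom set of paths that satisfy (8) and $|P|\le L+1$ on $[-1,0]$. Write $\hat f_K$ for the estimate with kernel $K$.

**Lemma 3.** *With probability at least $1-n^{-3}$,*

$$\|S(\hat f_K-K*f,P)\|\le C\epsilon$$

*simultaneously for all configurations, all $t\in\mathcal I$, all $P\in\mathcal D$, and all kernels $K=K_b$ or $K=K_b*K_{b'}$ with $b,b'\in\mathcal B$.*

*Proof.* Let $(h,\lambda)$ be $b$ in the first case, and the coordinatewise maximum of $b$ and $b'$ in the second. Since $D$ is monotone, this pair satisfies (9). Let $w$ and $D$ refer to it. We can write

$$K(x,s)=h^{-p}\lambda^{-1}G(x/h)H(s/\lambda),$$

where $G$ is supported in $|x|\le2$, $H$ is supported in $[0,2]$, and both are bounded by $C$ together with their first two derivatives.

We have $S(\hat f_K,P)=n^{-1}\sum_iW(X_i,t_i)$, where $W(x,\tau)=S\{K(\cdot-x,\cdot-\tau),P\}$. Apply (11) if $w=h$. Otherwise $p=1$ and $w=u\min(\ell,\lambda)$, and we apply (12). In both cases

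$$\|W(x,\tau)\|\le\frac{C\,\nu(x,\tau)}{wh^p\lambda}, \tag{13}$$

where $\nu(x,\tau)$ is the Lebesgue measure of the set

$$\{z\in J:\ |P(z)-x|\le2h,\ \ 0\le t+\ell z-\tau\le2\lambda\}.$$

Since $e\cdot P$ increases on $J$ at rate at least $u\ell$,

$$\nu\le C\min\{1,\ \lambda/\ell,\ h/(u\ell)\},$$

with the last term omitted when $u=0$. If $w=h$, this gives $\nu\le Ch^{p+2}\lambda/D$. If $w>h$, we use $\nu\le Ch/(u\ell)$ and $D\le3w^2u\ell\lambda$. Either way, (13) yields the first of the bounds

$$\sup_{x,\tau}\|W(x,\tau)\|\le\frac{Cw}{D},\qquad\frac1n\sum_i\int\|W(x,t_i)\|\,dx\le\frac Cw. \tag{14}$$

The second follows from (13) and Fubini's theorem, because an interval of length $2\lambda$ contains at most $3n\lambda$ design points.

By (14), (9), $f\le L$ and $w\le1$, the summands $n^{-1}W(X_i,t_i)$ are bounded by $C\epsilon^2/\log n$, and the sum of their second moments is at most $C/(nD)\le C\epsilon^2/\log n$. Bernstein's inequality, applied to each coordinate in $\mathcal P$, gives for $M\ge1$

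$$\Pr\big\{\|S(\hat f_K-E\hat f_K,P)\|>M\epsilon\big\}\le Cn^{-cM}.$$

The score and its expectation are Lipschitz in $(t,P)$, with constant at most $Cn^{(p+3)/2}$. It therefore suffices to control them on a net of $\mathcal I\times\mathcal D$ whose size is polynomial in $n$. There are $O(\log^6n)$ choices of configuration and kernel. A union bound with large $M$ controls the centered term with the required probability.

It remains to compare $E\hat f_K$ with $K*f$. Put $G_h=h^{-p}G(\cdot/h)$ and

$$\zeta(\tau)=\lambda^{-1}H\{(s-\tau)/\lambda\}\,\nabla\{G_h*f(\cdot,\tau)\}(x).$$

Then $\nabla E\hat f_K(x,s)=n^{-1}\sum_i\zeta(t_i)$ and $\nabla(K*f)(x,s)=\int\zeta$. The last factor of $\zeta$ is bounded by $C$, and its derivative in $\tau$ by $C/h$. The difference is therefore at most

$$n^{-1}\int|\zeta'|\le Cn^{-1}(\lambda^{-1}+h^{-1})\le C\epsilon,$$

since $h,\lambda\ge\epsilon\ge n^{-1/2}$. Now apply (11). ∎

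**Lemma 4.** *If $\epsilon\ge r_n(u)$, then $\mathcal B$ is nonempty and, on the event of Lemma 3, $\|\hat S(P)-S(f,P)\|\le C\epsilon$ for all $t\in\mathcal I$ and $P\in\mathcal D$.*

*Proof.* Let $h,\lambda,w$ be the balanced values for $(\epsilon,u)$. Round $h$ and $\lambda$ up to powers of 2, obtaining $b^*=(h^*,\lambda^*)$. Both entries lie between $\epsilon$ and $2\epsilon^{1/R}\le1/\log n$, and $\epsilon^2D(b^*)\ge I(\epsilon,u)\ge n^{-1}\log n$. Thus $b^*\in\mathcal B$.

Let $\bar f$ be $f$ smoothed in space only, with kernel $K_{\rm S}$ and bandwidth $h^*$. Put $F_1=\bar f-f$ and $F_2=K_{b^*}*f-\bar f$. Then $F_2$ is the spatial smoothing of the temporal smoothing error of $f$. Taylor expansion, (A1), (A2) and (3) give

$$|\nabla F_1|\le C\epsilon,\qquad|F_2|\le C\epsilon w,\qquad|\nabla F_2|\le C\epsilon w/h,\qquad|\partial_sF_2|\le C\epsilon w/\lambda.$$

These bounds are preserved, up to a constant, under convolution with any $K_{b'}$. Apply (11) to $F_1$. To $F_2$, apply (11) if $w=h$ and (12) otherwise. It follows that the scores of $F_1+F_2$ and of $K_{b'}*(F_1+F_2)$ have norm at most $C\epsilon$. By Lemma 3,

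$$\|S(\hat f_{b^*}-f,P)\|\le C\epsilon,\qquad\Gamma(\hat b,P)\le\Gamma(b^*,P)\le C\epsilon.$$

The result follows by taking scores in the identity

$$\hat f_{\hat b}-f=(\hat f_{\hat b}-\hat f_{b^*,\hat b})+(\hat f_{\hat b,b^*}-\hat f_{b^*})+(\hat f_{b^*}-f).\qquad∎$$

**Proof of Theorem 1.** *The pilot estimate.* The estimate $\hat f_{b_0}$ has bias $O(1/\log n)$, uniformly in $x$ and $t\in\mathcal I$. It is an average of independent terms that, together with their time derivatives, are bounded by a power of $\log n$. By Hoeffding's inequality on a time grid of mesh $1/n$, its error on $\mathcal G\times\mathcal I$ is at most $\rho^3/64$, with probability at least $1-n^{-3}$. By the choice of $\mathcal G$, we then have

$$f(\theta_t,t)-f(\tilde\theta_t,t)\le3\rho^3/64<\rho^3/16.$$

Hence (A4) gives $|\tilde\theta_t-\theta_t|\le\rho/4$. We work from now on with this event and that of Lemma 3, and fix $t\in\mathcal I$. Note that $\mathcal C\subset\mathcal D$.

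*The score points toward the true path.* Let $P^*(z)=\sum_{j=0}^k\theta_t^{(j)}(\ell z)^j/j!$. By (A3), $|P^*(z)-\theta_{t+\ell z}|\le L\epsilon$. Consider a configuration with $\epsilon\ge r_n(u)$ and a path $P\in\mathcal C$. Put

$$\Delta(z)=P(z)-\theta_{t+\ell z},\qquad g(z)=\nabla f\{P(z),t+\ell z\},\qquad\delta=\|P-P^*\|.$$

We have $|\Delta|\le3\rho/4+L\ell\le\rho$. Therefore (A1) and (A4) give $|g|\le C|\Delta|$ and $g\cdot\Delta\le-\rho|\Delta|^2$. The score $S(f,P)$ is the orthogonal projection of $g$ onto $\mathcal P$. Consequently $\|S(f,P)\|\le C\|\Delta\|$ and

$$\langle S(f,P),P-P^*\rangle=\langle g,P-P^*\rangle\le-\rho\|\Delta\|^2+C\epsilon\|\Delta\|.$$

Since $\|\Delta\|$ and $\delta$ differ by at most $L\epsilon$, Lemma 4 yields a constant $C_1\ge1$ such that

$$\|\hat S(P)\|\le C_1(\delta+\epsilon),\qquad\langle\hat S(P),P-P^*\rangle\le-\tfrac12\rho\delta^2+C_1\epsilon^2. \tag{15}$$

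These inequalities do not require that $P^*\in\mathcal C$. They have two consequences, both for configurations with $\epsilon\ge r_n(u)$.

(i) *If $P^*\in\mathcal C$, the final path is accepted.* Choose $a_0=\rho/(4C_1^2)$ and $a_1=2/(a_0\rho)$. Projection onto $\mathcal C$ does not increase the distance to $P^*$. By (15), the distances $\delta_j=\|P_j-P^*\|$ satisfy

$$\delta_{j+1}^2\le(1-a_0\rho/2)\,\delta_j^2+C\epsilon^2.$$

As $\delta_0\le1$, the final distance has $\delta^2\le n^{-1}+C\epsilon^2\le C\epsilon^2$. The first part of (15) shows that the path is accepted when $a_2$ is a sufficiently large constant. Fix such an $a_2$.

(ii) *Every accepted path is accurate.* For an accepted path, (15) gives $\rho\delta^2/2\le C_1\epsilon^2+a_2\epsilon\delta$. Thus $\delta\le C\epsilon$. Since $P^*(0)=\theta_t$, there is a constant $C_2$ with $|P(0)-\theta_t|\le C_2\epsilon$.

*A configuration of nearly the correct speed.* Let $v=\min(|\dot\theta_t|,1)$ and $c_0=p^{-1/2}(N+1)^{-k}$. Let $u^*$ be the largest trial speed not exceeding $c_0v$. We claim that for each $\epsilon\in\mathcal E$ there are $e$ and $J$ such that $P^*\in\mathcal C$ in the configuration $(\epsilon,u^*,e,J)$.

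Since $|P^*-\tilde\theta_t|\le\rho/4+C\ell\le\rho/2$, only (8) needs checking, and only when $u^*>0$. Some coordinate $q$ of the derivative of $P^*$ has $|q(0)|\ge p^{-1/2}v\ell$. The polynomial $q$ has at most $k-1$ complex roots $z_j$. Each lies at distance less than $1/N$ from at most three of the $N=3k$ intervals. Hence some interval $J$ is at distance at least $1/N$ from all the roots. For $z\in J$ we have $|z_j|\le1+|z-z_j|\le(N+1)|z-z_j|$, and so

$$|q(z)|\ge(N+1)^{-k}|q(0)|\ge u^*\ell,\qquad\Big|\frac{q'(z)}{q(z)}\Big|\le\sum_j\frac1{|z-z_j|}\le N^2.$$

As $q$ has constant sign on $J$, the claim follows.

If $v\ge n^{-1/2}$, then $u^*\ge c_0v/2$. In this case and in the opposite one, Lemma 1 gives $r_n(u^*)\le Cr_n(v)$.

*Conclusion.* Let $\epsilon^*$ be the smallest element of $\mathcal E$ that is at least $r_n(u^*)$. By Lemma 1 it exists, and $\epsilon^*\le2r_n(u^*)$. For each $\epsilon\in\mathcal E$ with $\epsilon\ge\epsilon^*$, statement (i) supplies an accepted path with trial speed $u^*$. The path selected in Step 4 therefore has $u\ge u^*$, and so $\epsilon\ge r_n(u)$. By (ii), $|\hat\theta_t(\epsilon)-\theta_t|\le C_2\epsilon$. With $a_3=2C_2$, Step 5 gives $\hat\epsilon\le\epsilon^*$ and

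$$|\hat\theta_t-\theta_t|\le a_3\epsilon^*+C_2\epsilon^*\le Cr_n(v).$$

This holds for all $t\in\mathcal I$ on a single event of probability at least $1-2n^{-3}$. ∎

We turn to the lower bounds. Constants now depend only on $p,\alpha,\beta,\gamma$ and $t_*$. We use the following scaling fact. If $0<\sigma\le1$, and the derivatives of $g$ of each order $j\le\lceil s\rceil$ are bounded by $M\sigma^{-j}$, then

$$\|g\|_s\le CM\sigma^{-s}. \tag{16}$$

For $0\le V\le2$, put $m_t=V(t-1)e_1$. For a smooth function $U(x,t)$, define

$$f_U(x,t)=Z(t)^{-1}\exp\{-|x-m_t|^2/2+U(x,t)\},$$

where $Z(t)$ is the normalizing constant. Thus $f_0$ is a moving Gaussian density.

**Lemma 5.** *Suppose that $\|\nabla U(\cdot,t)\|_{\beta-1}\le1/(2p)$ and $\|U(x,\cdot)\|_\gamma\le1+|x|$ for all $x$ and $t$. Then $f_U$ satisfies (A1), (A2) and (A4) for all $L$ above a constant, and its mode is the unique solution of*

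$$\theta_t=m_t+\nabla U(\theta_t,t). \tag{17}$$

*If $|U(\cdot,t)|\le1$, the Kullback–Leibler divergence of $f_U(\cdot,t)$ from $f_0(\cdot,t)$ is at most $C\int U(x,t)^2dx$.*

*Proof.* Let $\Phi$ be the exponent. Its spatial Hessian has eigenvalues in $[-3/2,-1/2]$. Hence it has a unique maximizer, characterized by (17), and $|\theta_t-m_t|\le1/2$. Also $e^\Phi\le Ce^{-|x|^2/4}$ and $c\le Z\le C$.

The $\gamma$-norm of $\Phi(x,\cdot)$, and the $\beta$-norm of $\Phi(\cdot,t)$ on the unit ball about $x$, are at most $C(1+|x|^2)$. By the chain rule, the same norms of $e^\Phi$ are at most $Ce^{-|x|^2/8}$. Thus $\|Z\|_\gamma$ and $\|1/Z\|_\gamma$ are bounded, and (A1) and (A2) follow.

Strong concavity gives

$$f_U(x,t)\le f_U(\theta_t,t)e^{-|x-\theta_t|^2/4},\qquad(x-\theta_t)\cdot\nabla f_U\le-\tfrac12f_U\,|x-\theta_t|^2.$$

Since $f_U\ge c$ within distance 1 of $\theta_t$, we obtain (A4).

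Finally, the divergence is at most the chi-squared divergence $\operatorname{var}(e^U)/(Ee^U)^2$, where moments are taken under $f_0(\cdot,t)$. For $|U|\le1$ this is at most $CEU^2\le C\int U^2$. ∎

**Proof of Theorem 2.** Put $\epsilon=r_n(v)$, and let $h,\lambda,w$ be the balanced values. Define

$$\Lambda=\max(\ell,\lambda),\qquad w_1=\max\{w,v\min(\ell,\lambda)\},\qquad V=2\max(v,\epsilon/\ell).$$

Then $V\le2$ and $V\min(\ell,\lambda)\le2w_1$. Let $B$ be the $p\times p$ matrix $\operatorname{diag}(w_1,w,\ldots,w)$. Its last diagonal entry is $w$ in all cases, because $w_1=w$ when $p=1$.

Set $V'=V$ if $\ell\ge\lambda$, and $V'=0$ otherwise. The perturbation will travel with the mode in the first case and stand still in the second. Choose a smooth $\chi$ supported in $[-1,1]$ with $\chi(0)=1$, and a smooth $\Psi$ supported in the unit ball of $\mathbb R^p$ with $\Psi(x)=x_p$ near the origin. For $\tau\in\mathcal I$ and a small constant $\eta>0$, let

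$$U_\tau(x,t)=\eta\epsilon w\,\chi\Big(\frac{t-\tau}{\Lambda}\Big)\,\Psi\big[B^{-1}\{x-m_\tau-V'(t-\tau)e_1\}\big].$$

Each spatial derivative costs a factor of at most $C/w$. Each time derivative costs at most $C\max(1/\Lambda,V'/w_1)\le C/\lambda$. By (16) and (3),

$$\|\nabla U_\tau(\cdot,t)\|_{\beta-1}\le C\eta\epsilon w^{1-\beta}\le C\eta,\qquad\|U_\tau(x,\cdot)\|_\gamma\le C\eta\epsilon w\lambda^{-\gamma}=C\eta.$$

Thus Lemma 5 applies for small $\eta$.

To check (A3) and the speed, write the mode as $\theta_t=m_t+\epsilon y(z)$, where $z=(t-\tau)/\ell$. Equation (17) becomes

$$y=\eta\,\chi(c_1z)\,wB^{-1}\nabla\Psi(c_2ze_1+\epsilon B^{-1}y),$$

with $c_1=\ell/\Lambda\le1$ and $c_2=(V-V')\ell/w_1\le2$. The matrices $wB^{-1}$ and $\epsilon B^{-1}$ have norm at most 1. The right side is therefore $\eta$ times a function of $(z,y)$ whose derivatives of each order are bounded independently of $n$, $v$ and $\tau$. For small $\eta$ it is a contraction in $y$, and repeated implicit differentiation gives $|y^{(j)}|\le C\eta$ for $0\le j\le\lceil\alpha\rceil$. Hence, using (16),

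$$\|\theta-m\|_\alpha\le C\eta\epsilon\ell^{-\alpha}=C\eta,\qquad|\dot\theta_t|\ge V-C\eta\epsilon/\ell\ge V/2\ge v.$$

It follows that $f_{U_\tau}\in\mathcal F_v$ for $L\ge L_0$. Moreover $y(0)=\eta e_p$, so that $|\theta_\tau-m_\tau|=\eta\epsilon$, while $\theta_t=m_t$ for $|t-\tau|\ge\Lambda$.

At most $3n\Lambda$ observations are affected by the perturbation. By Lemma 5, the divergence of the joint law under $f_{U_\tau}$ from that under $f_0$ is at most

$$Cn\Lambda\,\eta^2\epsilon^2w^{p+1}w_1\le C\eta^2nI(\epsilon,v)=C\eta^2\log n,$$

because $w_1\Lambda=\max(w\Lambda,v\ell\lambda)$.

Now take $M\ge c/\Lambda$ centers $\tau\in\mathcal I$, spaced $\Lambda$ apart. The corresponding modal paths are at uniform distance at least $\eta\epsilon$ from one another on $\mathcal I$. Since $\Lambda\le\epsilon^{1/\max(\alpha,\gamma)}$, Lemma 1 gives $\log M\ge c\log n$. By Fano's inequality (see Tsybakov 2009), any rule for identifying the center has average error probability at least

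$$1-\frac{C\eta^2\log n+\log2}{\log M}\ge\frac12,$$

when $\eta$ is small and $n$ is large. An estimate with uniform error below $\eta\epsilon/2$ identifies the center. This proves the theorem. ∎

**Proof of Theorem 3.** Take $V=1$, and put

$$\epsilon=n^{-1/\kappa_*},\qquad\delta=\eta\epsilon,\qquad h=\epsilon^{1/(\beta-1)},\qquad d=\epsilon^{1/\beta}\ge h.$$

Let $\psi$ be a smooth, compactly supported function on $\mathbb R$ that equals 1 near 0 and has integral zero. Then $\xi(z)=\{1-\psi(z)\}/z$, with $\xi(0)=0$, is smooth and bounded, with bounded derivatives of every order.

Write $y=x-\delta e_p$. We use a perturbation $U(x,t)=U^{(0)}(x)+(t-1)U^{(1)}(x)$. For $p=1$, let

$$U^{(0)}=\delta d\int_{-\infty}^{y/d}\psi(z)\,dz,\qquad U^{(1)}=\delta\int_0^{y/d}\xi(z)\,dz.$$

For $p\ge2$, with $\bar y=(0,y_2,\ldots,y_p)$ and $\Psi$ as before, let

$$U^{(0)}=\delta h\,\psi(y_1/d)\Psi(\bar y/h),\qquad U^{(1)}=\delta\,\xi(y_1/d)\Psi(\bar y/d).$$

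Since $\delta d^{-\beta}=\delta h^{1-\beta}=\eta$, (16) gives $\|\nabla U^{(j)}\|_{\beta-1}\le C\eta$ for $j=0,1$. Also $|U^{(j)}(x)|\le C\eta(1+|x|)$. As $U$ is linear in $t$, Lemma 5 applies for small $\eta$.

At the point $x=m_t+\delta e_p$ we have, with $z=(t-1)/d$,

$$\nabla U(x,t)=\delta\{\psi(z)+z\xi(z)\}e_p=\delta e_p.$$

By (17), the modal path of $f_U$ is $m_t+\delta e_p$. Thus $f_0$ and $f_U$ both belong to $\mathcal F_1$ for large $L$, and their modes at time 1 differ by $\delta$.

At time 1 the perturbation reduces to $U^{(0)}$, which is bounded by 1. Its squared integral is at most $C\delta^2d^3$ if $p=1$, and $C\delta^2h^{p+1}d$ if $p\ge2$. In both cases this equals $C\eta^2\epsilon^{\kappa_*}=C\eta^2/n$. By Lemma 5 and Pinsker's inequality, the laws of the two frozen samples are within total variation distance $1/2$ for small $\eta$. Every estimator therefore errs by at least $\delta/2$, with probability at least $1/4$, under one of them. ∎

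For $p=1$, the last construction satisfies $\partial_x\log f_U=(\theta_t-x)A(x)$, where $A(x)=1+(\delta/d)\,\xi(y/d)$. When $\beta=2$, both $|A-1|$ and $|A'|$ are at most $C\eta$. Hence $f_0$ and $f_U$ belong to model (10), as asserted in section 5.1.
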